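# The Price of Selfish Privacy in the Keynesian Beauty Contest

Claude

*Autonomous unpublished manuscript*

## Abstract

We study an $n$-agent Gaussian beauty contest in which each agent commits to an arbitrary randomized strategy and values the entropy of an observer's belief about her signal. The observer sees all of the actions and a noisy signal, of fixed precision, about the state. When public information is sufficiently weak, we determine the loss and the average leakage of every Nash equilibrium up to constant factors, although nonlinear equilibria can exist. Keeping any fixed amount of uncertainty about the state multiplies the agents' loss by $\Omega(n)$ in every equilibrium, however much they value privacy, and this order is attained. A convention under which everyone rounds her signal gives the same protection for a factor $O(\log n)$. The price of anarchy, maximized over privacy weights of at least one half, is $n^{2/3}$ up to a factor $O((\log n)^{1/3})$, as is the price of stability.

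## 1 Introduction

What does a population lose when its members protect their privacy on their own? Elzayn and Schutzman [8] posed this question for the beauty contest of Morris and Shin [15] and called the answer the *price of privacy*. In their solution each agent adds independent noise to her usual action, and the price stays bounded as the population grows.

In that analysis an agent's privacy depends only on her own noise. But the signals are correlated and all actions are public. An observer can average away the noise, estimate the state, and thereby learn about every signal. An employee who blurs her forecast for a product gains little if her colleagues' forecasts show what she must have seen. This raises two questions: how cheaply can a crowd hide what its members know in common, and can selfish agents do so?

### 1.1 Our results

We use the entropy version of the game in [8], with an observer who sees every action but only a noisy signal of the state. Strategies may be nonlinear, asymmetric and randomized in any way. The observer's precision and the positive weight on guessing the state are fixed. Let $\lambda$ be the relative weight on privacy and $\sigma^2$ the prior variance of the state, in units of the private signals' noise variance.

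**Unraveling (Theorem 1).** For all $n,\sigma,\lambda$, an equilibrium that keeps the observer's error about the state above a constant has average loss $\Omega(\min\{n,\sigma^2\})$. This cannot be deduced from a study of linear equilibria, since other equilibria can exist (Proposition 2).

**An exponential gap (Theorem 2).** For $\sigma^2\ge n$, any fixed, nonmaximal level of privacy beyond what disclosure of the state would leave costs $\Theta(n)$ in equilibrium. Rounding achieves it for $O(\log n)$, which is optimal among monotone profiles.

**Price of anarchy (Theorem 3).** For $\lambda\ge1$ and $\sigma^2$ at least a large constant times $\lambda$, every equilibrium has loss $\Theta(\sqrt\lambda)$ and average leakage $\Theta(\min\{1,n/\sqrt\lambda\})$. We find the social optimum within a factor $O((\log n)^{1/3})$. Up to that factor, the inefficiency peaks at $n^{2/3}$.

Rounding works because it usually makes the crowd unanimous, which leaves nothing to average. A selfish agent will not keep to it. We show that, away from a small set of states, the distribution of her action must respond slightly to the state, and $n$ slight responses reveal it.

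### 1.2 Related Work

#### 1.2.1 Economics

The externality from correlated data is studied in data markets by Acemoglu et al. [1] and Bergemann, Bonatti and Gan [3]. Gast et al. [10] and Bassily et al. [2] bound the inefficiency of games in which agents choose noise levels. Here agents choose entire mechanisms, and the better alternative to equilibrium uses no noise. Belief-based privacy games appear in [5, 11], and quadratic Gaussian sender–receiver versions in [12]. Farokhi and Nair [9] use a potential function in a game with mutual-information privacy costs. Our best responses have a logit form familiar from rational inattention [7], and their smoothness is close in spirit to the continuous stochastic choice of Morris and Yang [16].

#### 1.2.2 Privacy and Information Theory

Lin et al. [13] observe that zero-mean noise does not hide a mean. They show that quantization does so order-optimally for a single holder of all the data. Our rounding convention is a decentralized version of their idea.

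Several of our tools are classical. Lemma 1 is a Fisher-information analogue of Oohama's inequality [18], and Lemma 4 is Blahut's optimality condition [4] with side information. Lemma 5 adapts Moser's logarithmic estimate [17]. The staircase in Proposition 2 recalls Witsenhausen's counterexample [20].

## 2 Framework and Model

### 2.1 The Keynesian Beauty Contest

There are $n\ge2$ agents and a state $s$. Agent $i$ plays $\theta_i\in\mathbb R$ and suffers the loss
$$L_i=\alpha(\theta_i-s)^2+(1-\alpha)(\theta_i-\bar\theta)^2,$$
where $\bar\theta$ is the average action and $\alpha\in(0,1]$. We write $\boldsymbol\theta$ for the vector of actions and set
$$\mathcal L=\frac1n\sum_i\mathbb EL_i,\qquad U=\frac1n\sum_i\mathbb E(\theta_i-s)^2 .$$
Since $\sum_i(\theta_i-\bar\theta)^2\le\sum_i(\theta_i-s)^2$, we have $\alpha U\le\mathcal L\le U$.

### 2.2 Information Structure

We absorb the public signal into a prior $s\sim N(0,\sigma^2)$ with $\sigma\ge1$. Agent $i$ sees $x_i=s+\varepsilon_i$. The observer sees $\boldsymbol\theta$ and $z=s+\tau\varepsilon_0$, where $0<\tau<\infty$ and the $\varepsilon_j$ are independent standard normals. When $\tau=1$, the observer's signal is as good as a player's.

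Let $\pi=N(0,1+\sigma^2)$ denote the law of $x_i$ and also its density, and let $\varphi$ be the standard normal density. Put $\kappa=\sigma^2/(1+\sigma^2)$, so that $s$ given $x_i$ is $N(\kappa x_i,\kappa)$. Put $\tau_1^2=\operatorname{Var}(s\mid z)$, which lies in $[\tau^2/(1+\tau^2),\tau^2]$ and tends to $\tau^2$ as $\sigma\to\infty$.

A *strategy* is a Markov kernel from $x_i$ to $\theta_i$ with $\mathbb E\theta_i^2<\infty$. Agents randomize independently. Every profile has $U\ge\kappa\ge1/2$.

Positive constants $c,C$ depend only on $\alpha$ and $\tau$ unless stated otherwise. We use standard information inequalities [6] and the Gaussian Poincaré inequality. We also use two further facts:

- A law with mean $m'$ has relative entropy at least $(m'-m)^2/(2v)$ with respect to $N(m,v)$.
- A density with Fisher information $F$ has entropy at least $\frac12\log(2\pi e/F)$ (Stam [19]).

### 2.3 Privacy-Awareness

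As in [8], the strategies become public but their random draws do not.

**Definition 1 (Leakage and privacy level).** Agent $i$'s *leakage* is $I_i=I(x_i;\boldsymbol\theta\mid z)$. Her *privacy level* is $\rho_i=h(x_i\mid\boldsymbol\theta,z)-h(x_i\mid s)$. The observer's error is $\mathrm{MSE}=\mathbb E\operatorname{Var}(s\mid\boldsymbol\theta,z)$.

Thus $\rho_i>0$ means that the observer knows less about $x_i$ than someone who is told the state. Estimating $x_i$ by $\mathbb E[s\mid\boldsymbol\theta,z]$ and using the Gaussian maximum entropy bound gives
$$\rho_i=\tfrac12\log(1+\tau_1^2)-I_i\le\log\big(1+\sqrt{\mathrm{MSE}}\big).\tag{1}$$

Let $Y_i=(\boldsymbol\theta_{-i},z)$, and define
$$J_i=I(x_i;\theta_i\mid Y_i),\qquad \iota_i=I(x_i;\theta_i\mid s),\qquad\zeta_i=I(s;\theta_i\mid Y_i).$$
We write $\iota_i(s)$ for the information at a given state, and use bars for averages over agents. By the chain rule $I_i=I(x_i;\boldsymbol\theta_{-i}\mid z)+J_i$, so $J_i$ is the part of her leakage that agent $i$ controls. The chain rule and conditional independence given $s$ also yield
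$$J_i=\iota_i+\zeta_i,\qquad \iota_i\le I_i\le\iota_i+\min\Big\{I(s;\boldsymbol\theta\mid z),\ \tfrac12\log(1+\tau^2)\Big\}.\tag{2}$$

The next two lemmas hold for every profile. All omitted proofs are in the appendix.

**Lemma 1 (Aggregation).** For any number of agents, including one,
$$\sum_i\zeta_i\le I(s;\boldsymbol\theta\mid z)\le\tfrac12\mathbb E\log\Big(1+2\tau^2\sum_i\mathbb E[\iota_i(s)\mid z]\Big)\le\tfrac12\log(1+2\tau^2n\bar\iota).$$

**Lemma 2 (Accuracy forces leakage).** If $\sigma^2\ge64U$, then $\bar\iota\ge c/U$ and $\bar I\,(\bar\iota+1/n)\ge c/U$.

## 3 The Extended Game

### 3.1 Defining the Extended Game

Agents choose strategies before seeing their signals. For $\beta\in(0,1)$, agent $i$ receives
$$-(1-\beta)\,\mathbb EL_i+\beta\, h(x_i\mid\boldsymbol\theta,z).$$
Put $\lambda=\beta/(1-\beta)$.

**Definition 2 (Equilibrium).** An *equilibrium* is a Nash equilibrium of this game. Equivalently, each agent's strategy minimizes $\mathbb EL_i+\lambda J_i$ given the other strategies.

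**Proposition 1 (Existence).** The game has the exact potential
$$\Psi=\alpha\sum_i\mathbb E(\theta_i-s)^2+(1-\alpha)\Big(1-\frac1n\Big)\sum_i\mathbb E(\theta_i-\bar\theta)^2+\lambda I(x_1,\dots,x_n;\boldsymbol\theta\mid z).$$
Its minimum is attained, and every minimizer is an equilibrium.

**Proposition 2 (Nonlinear equilibria).** Let $\tau^2>8$, $\lambda=\frac{8\tau^4}{9(4+\tau^2)}n^2$ and $\sigma\ge n^2$. For large $n$, some equilibrium is not of the form $\theta_i=k_ix_i+\eta_i$ with independent noises $\eta_i$, whatever their distributions.

Our main theorem covers such equilibria as well.

**Theorem 1 (Unraveling).** For every $v>0$ there is $c_v=c(\alpha,\tau,v)>0$ such that, for all $n,\sigma,\lambda$, every equilibrium with $\mathrm{MSE}\ge v$ satisfies
$$\mathcal L\ge c_v\min\{n,\sigma^2\}.$$

*Proof sketch.* The full argument occupies Section 3.2. It has four stages.

1. Equilibrium actions lie within about $1+\lambda^{1/4}$ of the state (Lemma 3).
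2. A best response gives non-negligible probability to actions several times farther away (Lemmas 4 and 5).
3. For large $\lambda$, that probability behaves like a strictly convex function of the signal, so it is rarely flat. Each agent therefore tells an uncertain observer $\Omega(\lambda^{-1/2})$ nats about $s$ (Lemma 6). Bounded $\lambda$ needs a separate argument (Lemma 7).
4. By Lemma 1, all $n$ agents can do this only if $\sqrt\lambda=\Omega(n)$.

### 3.2 Solving the Extended Game

**Lemma 3 (Scale).** In every equilibrium, $\mathbb EL_i+\lambda J_i\le C(1+\sqrt\lambda)$ for all $i$. In the game without privacy concerns, $\mathbb EL_i\le C$.

Fix an agent in an equilibrium and drop her index. Let $P$ be the law of $\theta$ and $Q_Y$ its law given $Y$. Since $I(x;\theta)\le J+I(x;s)<\infty$, her strategy has a density $b\mapsto u_b(x)$ with respect to $P$. The density of $Q_Y$ is then $q_b(Y)=\mathbb E[u_b(x)\mid Y]$.

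Let $\Lambda(b,x)\ge\alpha(b-\kappa x)^2$ be her expected loss from action $b$ at signal $x$. For a law $\nu$ on actions, set
$$\Gamma_\nu(x)=\frac1\lambda\int\Lambda(b,x)\,\nu(db)+\mathbb E[\mathrm{KL}(\nu\|Q_Y)\mid x],\qquad V(x)=\inf_\nu\Gamma_\nu(x)\ge0 .$$

**Lemma 4 (First order condition).** We have $\mathbb EV=\mathbb EL/\lambda+J$, and for $P\otimes\pi$-almost every $(b,x)$,
$$\log u_b(x)=\mathbb E[\log q_b(Y)\mid x]-\Lambda(b,x)/\lambda+V(x).$$

The next two lemmas concern a sequence of equilibria, each with a distinguished agent, along which
$$\ell:=\lambda^{1/4}\to\infty,\qquad\sigma/\ell\to\infty.\tag{3}$$
By Lemmas 3 and 4, $J\le\mathbb EV\le C/\ell^2$ and $\mathbb E(\theta-x)^2\le C\ell^2$. The symbols $O_P$ and $o_P$ denote orders in probability.

**Lemma 5 (Comparable likelihoods).** Assume (3), fix $R\ge1$, and put $r=R\ell$. Let $\xi$ be $x$ plus independent $N(0,r^2)$ noise, and let $x^*$ be a fresh draw from the law of $x$ given $\xi$. Then $\log\big(u_\theta(x^*)/u_\theta(x)\big)=O_P(1)$.

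**Lemma 6 (Best responses inform an uncertain observer).** Assume (3). If $\zeta=o(\ell^{-2})$, then $\mathbb E\operatorname{Var}(s\mid Y)\to0$.

*Proof.* Let $(s',x')$ be a conditionally independent copy of $(s,x)$ given $Y$. Each of $s,x,s',x'$ differs from $z$ by a centered Gaussian of bounded variance. Their differences therefore have bounded moments of every order.

Suppose that the conclusion fails. By the Paley–Zygmund inequality, along a subsequence $\Pr(|s-s'|\ge p)\ge4p$ for some fixed $p>0$.

Fix a large $R$. Below, $C$ never depends on $R$, and limits are taken with $R$ fixed. Cut the line into intervals of length $R\ell$ and color them cyclically with four colors. Choose a color class $A$ with
$$\Pr(|s-s'|\ge p,\ s\in A)\ge p.$$
Let $B$ be the opposite class, which is at distance $R\ell$ from $A$.

Write $u(x)$, $w(s)$ and $q(Y)$ for the probability of $\{\theta\in B\}$ given $x$, $s$ and $Y$ respectively. Put $Ku(x)=\mathbb E[q(Y)\mid x]=\mathbb E[u(x')\mid x]$. Pinsker's inequality gives
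$$\mathbb E(u(x)-q(Y))^2\le J/2\le C/\ell^2,\qquad\mathbb E(w(s)-q(Y))^2\le\zeta/2=o(\ell^{-2}).\tag{4}$$
Applying Jensen's inequality in Lemma 4 and integrating over $b\in B$ gives
$$u(x)\le\exp\big(V(x)-\alpha\operatorname{dist}(\kappa x,B)^2/\lambda\big)\,Ku(x).\tag{5}$$

*Step 1: $u$ is nearly flat on a substantial part of $A$.* Norms are taken with respect to $\pi$. By (5), $u-Ku\le V$. Since $u-Ku$ has mean zero, $\|u-Ku\|_1\le C/\ell^2$. Let $K_0f=\mathbb E[\mathbb E[f(x)\mid s]\mid x]$. By (4), $\|Ku-K_0u\|_1=o(1/\ell)$, and hence $\|u-K_0u\|_1=o(1/\ell)$. So if $k\to\infty$ slowly enough, the function $g=K_0^ku$ satisfies
$$\|u-g\|_1=o(1/\ell).$$

The operator $K_0$ multiplies the $j$th orthonormal Hermite polynomial of $\pi$ by $\kappa^j$. If $a_j$ are the coefficients of $u$, then
$$\sum_j(1-\kappa^j)a_j^2=\mathbb E\operatorname{Var}(u(x)\mid s)\le\mathbb E(u(x)-q(Y))^2\le C/\ell^2 .$$
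For $y_j=j/(1+\sigma^2)$ we have $\kappa^j\le e^{-y_j}$ and $y_j^2e^{-2ky_j}\le(1-e^{-y_j})/k$. Therefore
$$\|g''\|_2^2\le\sum_jy_j^2\kappa^{2jk}a_j^2\le\frac{C}{k\ell^2}=o(\ell^{-2}).$$
On $\{|x|\le\sigma^2\}$, which has probability $1-o(1)$, bounded shifts change $\pi$ by a bounded factor. It follows that
$$g'\text{ oscillates by }o_P(1/\ell)\text{ on the convex hull of }\{s,s',x,x'\}.\tag{6}$$

Next, $\mathbb E[g(x)\mid s]-g(s)=\frac12\int_0^1\mathbb E[g''(s+\sqrt t\,\varepsilon)\mid s]\,dt$, and $s+\sqrt t\,\varepsilon$ has density at most $\sqrt2$ times $\pi$. So $w(s)=g(s)+o_P(1/\ell)$, and likewise at $s'$. By (4), $w(s)-w(s')=o_P(1/\ell)$. With (6), this gives $g'(s)(s-s')=o_P(1/\ell)$.

The law of $s$ is within $o(1)$ of $\pi$ in total variation. Hence, for some $\delta\to0$, the set $Z=\{t\in A:|g'(t)|\le\delta/\ell\}$ has $\pi(Z)\ge p-o(1)$.

*Step 2: the flux is small on this set.* Define
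$$\Phi(t)=\int_{-\infty}^t(Ku-u)\,d\pi=\mathbb E\big[(u(x')-u(x))\mathbf 1\{x\le t<x'\}\big],$$
where the equality uses the exchangeability of $x$ and $x'$. Then
$$\ell\int_Z|\Phi(t)|\,dt\le\mathbb E\big[\ell\,|u(x')-u(x)|\operatorname{Leb}(Z\cap[x,x'])\big].$$
If $Z$ meets $[x,x']$, then (6) and $\|u-g\|_1=o(1/\ell)$ give $\ell|u(x')-u(x)|\le\delta|x'-x|+o_P(1)$. The integrand thus tends to zero in probability. By (4) and Hölder's inequality it is bounded in $L^{4/3}$, so its mean also tends to zero. By Markov's inequality, for some $\delta'\to0$,
$$Z'=\{t\in A:|\Phi(t)|\le\delta'\pi(t)/\ell\}\quad\text{satisfies}\quad\pi(Z')\ge p-o(1).\tag{7}$$

The remaining steps show that $\Phi$ increases too quickly on $A$ for (7) to hold.

*Step 3: $Ku$ is usually bounded below.* Take $x^*$ from Lemma 5. Given $x^*$, the signal $x$ is Gaussian with variance $(2+o(1))R^2\ell^2$. It therefore lies in the middle half of an interval of $B$ with probability at least an absolute constant $c_0$. Also $\Pr(|\theta-x|>R\ell/4)\le C/R^2$.

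By Lemma 5, choose $H=H(R)$ so that the ratio $u_\theta(x^*)/u_\theta(x)$ is below $e^{-H}$ with probability at most $1/R^2$. By Markov's inequality, outside a set of $x^*$ of measure $C/R^2$,
$$u(x^*)\ge\mathbb E\Big[\mathbf 1\{\theta\in B\}\frac{u_\theta(x^*)}{u_\theta(x)}\,\Big|\,x^*\Big]\ge\frac{c_0e^{-H}}2=:3\gamma .$$
Hence $\pi\{Ku<2\gamma\}\le C/R^2+o(1)$.

*Step 4: $V$ has no narrow spikes.* We claim that if $0\le t_2-t_1\le2$ and $V(t_1),V(t_2)\le1/100$, then $V\le C$ on $[t_1,t_2]$.

Let $\nu_j$ attain $V(t_j)$; the proof of Lemma 4 gives this minimizer. The laws of $Y$ given $x=t_1$ and $x=t_2$ have a common part of mass at least $0.3$. Integrating the triangle inequality over this common part and using Pinsker's inequality gives
$$0.3\,\|\nu_1-\nu_2\|_{TV}\le2\sqrt{1/200}.$$
Thus $\|\nu_1-\nu_2\|_{TV}\le1/2$, and some probability measure $\nu$ satisfies $\nu\le2\nu_1$ and $\nu\le2\nu_2$.

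Since $\nu_j$ is an equal mixture of $\nu$ and another law, $\mathrm{KL}(\nu\|Q)\le2\,\mathrm{KL}(\nu_j\|Q)+2\log2$ for every $Q$. So $\Gamma_\nu(t_j)\le C$. Finally, $\Gamma_\nu(x)$ is the conditional expectation of a nonnegative function of $s$. For $x\in[t_1,t_2]$, the density of $s$ given $x$ is at most $C$ times the sum of its densities given $t_1$ and $t_2$. The claim follows.

*Step 5: the flux is rarely small.* Differentiation gives $(Ku)'(x)=\mathbb E[(q(Y)-u(x))(s-\kappa x)\mid x]$, so $\|(Ku)'\|_1\le C/\ell$ by (4). Divide $A$ into cells of length $\eta\ell$, where $\eta\le\gamma/(2R)$ is fixed and $R/\eta$ is an integer. Call a cell $T$ *good* if $T\subset[-R\sigma,R\sigma]$, if $Ku\ge2\gamma$ somewhere on $T$, and if
$$\int_TV\,d\pi\le\frac{R\,\pi(T)}{\ell^2},\qquad\int_T|(Ku)'|\,d\pi\le\frac{R\,\pi(T)}\ell .$$
By Step 3 and Markov's inequality, the other cells have total mass at most $C/R+o(1)$.

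On a good cell, $\pi$ is constant up to a factor $1+o(1)$. So $Ku$ oscillates by at most $2R\eta\le\gamma$, and it lies in $[k_T,2k_T]$ for some $k_T\ge\gamma$. Also $\int_TV(t)\,dt\le2R\eta/\ell\to0$, so every unit subinterval of $T$ contains a point with $V\le1/100$. By Step 4, $V\le C$ on the interval $T'$ obtained by removing a unit interval from each end of $T$.

Put $d=\alpha R^2/(2\ell^2)$. On $T$ we have $|x-\kappa x|\le R/\sigma$, so the exponent in (5) is at most $V-d$. Almost everywhere on $T'$, therefore,
$$\Phi'=\pi\,(Ku-u)\ge\pi\,Ku\,(1-e^{V-d})\ge\pi\,k_T\,(d/2-CV).$$
Let $a=\delta'\max_T\pi/\ell$ and $S=\{t\in T':|\Phi(t)|\le a\}$, which contains $Z'\cap T'$. The function $\mathbf 1_S\Phi'$ is the derivative on $T'$ of $\Phi$ truncated to $[-a,a]$, so $\int_S\Phi'\le2a$. Combining these bounds,
$$k_T\Big(\frac{\alpha R^2\pi(S)}{4\ell^2}-\frac{CR\,\pi(T)}{\ell^2}\Big)\le\frac{4\delta'\pi(T)}{\eta\ell^2}.$$
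Thus $\pi(S)\le(C/R+o(1))\pi(T)$, uniformly over good cells. Summing over cells gives $\pi(Z')\le C/R+o(1)$. This contradicts (7) when $R>C/p$. ∎

**Lemma 7 (Bounded privacy weight).** Along any sequence of equilibria with $\lambda$ bounded and $n,\sigma\to\infty$, we have $\mathrm{MSE}\to0$.

*Proof of Theorem 1.* If the theorem fails, some sequence of equilibria has $\mathrm{MSE}\ge v$ and $U=o(\min\{n,\sigma^2\})$. Since $U\ge1/2$, both $n$ and $\sigma$ tend to infinity. By Lemma 7, so does $\lambda$.

Lemmas 2 and 3 give $c/U\le\bar\iota\le C/\ell^2$. Hence $\ell^2=o(\min\{n,\sigma^2\})$, and (3) holds. By Lemma 1, some agent has
$$\ell^2\zeta_i\le\frac{\ell^2}{2n}\log\Big(1+\frac{Cn}{\ell^2}\Big)\to0 .$$
Lemma 6 now gives $\mathrm{MSE}\le\mathbb E\operatorname{Var}(s\mid Y_i)\to0$, a contradiction. ∎

## 4 Price of Privacy

We compare equilibria with profiles that a planner could recommend. The planner has no access to the signals and supplies no shared randomness.

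### 4.1 The Agents' Cost

**Definition 3 (Price of privacy, after [8]).** The *price of privacy* of a profile is $\mathrm{PoP}=\mathcal L/\mathcal L_0$, where $\mathcal L_0$ is the equilibrium loss without privacy concerns.

By Lemma 3, $\alpha/2\le\mathcal L_0\le C$, so $\mathrm{PoP}=\Theta(\mathcal L)$. Call a profile *monotone* if each $\mathbb E[\theta_i\mid x_i]$ is nondecreasing in $x_i$.

**Lemma 8 (Rounding).** Let $1\le D\le\sigma$. If every agent plays the multiple of $D$ nearest to her signal, then $\mathcal L\le3D^2$ and $I_i\le C\big(\sqrt{\log n}/D+n^{-2}\big)$ for all $i$.

**Theorem 2 (Price of privacy).** Fix $0<\rho<\frac12\log(1+\tau^2)$. Let $n$ be large and $\sigma^2\ge n$, and consider profiles with $\rho_i\ge\rho$ for all $i$. With constants depending on $\alpha,\tau,\rho$:

1. The infimum of $\mathrm{PoP}$ over those that are equilibria for some $\beta$ is $\Theta(n)$.
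2. The infimum of $\mathrm{PoP}$ over those that are monotone is $\Theta(\log n)$. Rounding attains this order.

*Proof.* By (1), every such profile has $\mathrm{MSE}\ge(e^\rho-1)^2$. Conversely, a profile qualifies once all $I_i$ are below a small constant.

The lower bound in part 1 is Theorem 1. For the upper bound, take any equilibrium with $\sqrt\lambda=An$, where $A$ is a large constant. Lemmas 1 and 3 and (2) give $\mathcal L\le CAn$ and $I_i\le C/A$.

The upper bound in part 2 is Lemma 8 with $D=A\sqrt{\log n}$. For the lower bound, suppose that a sequence of qualifying monotone profiles has $U=o(\log n)$. Choose $D$ with $U\ll D^2\ll\log n$.

Let $M_0(x)=\frac1n\sum_i\mathbb E[\theta_i\mid x_i=x]$ and $M(s)=\mathbb E[\bar\theta\mid s]=(M_0*\varphi)(s)$. We have $\int(M_0(x)-x)^2d\pi\le2U+2$, and the laws of $s\pm D$ are within $o(1)$ of $\pi$ in total variation. So $M_0(s+D)-M_0(s-D)\ge D$ with probability $1-o(1)$. On this event, monotonicity gives
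$$M'\ge D\varphi(2D)=n^{-o(1)}\quad\text{on }[s-D,s+D].$$

Let $s'$ be a conditionally independent copy of $s$ given $(\boldsymbol\theta,z)$. Then $s-s'=O_P(1)$, and both $M(s)$ and $M(s')$ are within $O_P(\sqrt{U/n})$ of $\bar\theta$. Hence $s-s'\to0$ in probability. Its fourth moment is bounded, so $\mathrm{MSE}\to0$, a contradiction. ∎

We next fix $\beta$ and compare total payoffs. The *social cost* of a profile is $\mathrm{SC}=\mathcal L+\lambda\bar I$. Up to the factor $1-\beta$, this is the average shortfall from the payoff with no loss and no leakage. Let $\mathrm{OPT}$ be its infimum over all profiles.

**Theorem 3 (Price of anarchy).** There is $C_0\ge1$ such that the following holds whenever $\lambda\ge1$ and $\sigma^2\ge C_0\lambda$. Every equilibrium has
$$\mathcal L=\Theta(\sqrt\lambda),\qquad\bar I=\Theta\big(\min\{1,n/\sqrt\lambda\}\big),\qquad\mathrm{SC}=\Theta\big(\min\{\lambda,n\sqrt\lambda\}\big),$$
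whereas
$$c\min\{\lambda^{2/3},\sqrt{\lambda n}\}\le\mathrm{OPT}\le C(\log n)^{1/3}\min\{\lambda^{2/3},\sqrt{\lambda n}\}.$$

*Proof.* In equilibrium, Lemma 3 gives $U\le C\sqrt\lambda\le\sigma^2/64$ and $\bar\iota\le C/\sqrt\lambda$. Lemma 2 then gives $U\ge c\sqrt\lambda$ and $\bar I\ge c/(1+\sqrt\lambda/n)$. The upper bound on $\bar I$ follows from (2) and Lemma 1.

Now take any profile. If $U>\sigma^2/64$, then $\mathrm{SC}\ge c\lambda$. Otherwise Lemma 2 and $\bar\iota\le\bar I$ give $\bar I\ge c\min\{U^{-1/2},n/U\}$. Minimizing $\alpha U+c\lambda\min\{U^{-1/2},n/U\}$ over $U$ proves the lower bound on $\mathrm{OPT}$.

For the upper bound there are three cases. If $\lambda\le\log n$, an equilibrium suffices. If $\log n\le\lambda\le n^3$, use Lemma 8 with $D=\max\{1,(\lambda^2\log n)^{1/6}\}\le\sigma$. If $\lambda\ge n^3$, let each agent add Gaussian noise of variance $\sqrt{\lambda n}$ to her signal. Then $\iota_i\le1/(2\sqrt{\lambda n})$, and (2) and Lemma 1 give $\mathrm{SC}\le C\sqrt{\lambda n}$. ∎

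Up to a factor $O((\log n)^{1/3})$, every equilibrium in this range therefore has the following inefficiency.

| Privacy weight | $\mathrm{SC}/\mathrm{OPT}$ |
|---|---|
| $1\le\lambda\le n^2$ | $\lambda^{1/3}$ |
| $n^2\le\lambda\le n^3$ | $n\lambda^{-1/6}$ |
| $\lambda\ge n^3$ | $\sqrt n$ |

The largest value is $n^{2/3}$, at $\lambda=n^2$. It applies to the best equilibrium as well as to the worst.

### 4.2 The Aggregator's Cost

We may also regard the observer as the untrusted aggregator of [8], who wants to estimate $s$.

**Corollary 1 (Aggregation threshold).** Take any sequence of equilibria with $n\to\infty$ and $\sigma^2\ge n$. If $\lambda/n^2\to0$, then $\mathrm{MSE}\to0$. If $\lambda/n^2\to\infty$, then $\mathrm{MSE}\to\tau^2$, so the actions become useless to her.

*Proof.* In the first case $\mathcal L=o(n)$ by Lemma 3, and Theorem 1 applies. In the second, Lemmas 1 and 3 give $I(s;\boldsymbol\theta\mid z)\to0$, and $\tau_1^2e^{-2I(s;\boldsymbol\theta\mid z)}\le\mathrm{MSE}\le\tau_1^2$. ∎

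When $\sigma^2\ge n$ and $\log n\ll\sqrt\lambda\ll n$, equilibrium agents pay a large price and still reveal the state. Rounding with $\log n\ll D^2\ll\sqrt\lambda$ has a vanishing fraction of both their loss and their leakage.

## 5 Discussion and Future Directions

When public information is weak, hiding what a crowd knows is cheap under a shared convention. It is exponentially more expensive if each agent's mechanism must be a best response. A stronger taste for privacy does not close this gap.

Several questions remain open. Our logarithmic lower bound covers only monotone profiles, and a factor $(\log n)^{1/3}$ separates our bounds on the social optimum. The constants depend on $\tau$, so an observer with no signal of her own is not covered. Finally, our equilibrium results use entropy and commitment. We do not know whether they hold for the precision payoff of [8], or when the observer cannot see a change of strategy.

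## A Omitted Proofs

Throughout, $c_n=\alpha+(1-\alpha)(1-1/n)^2\in[\alpha,1]$, and $\bar\theta_{-i}$ is the average of the other agents' actions. Then $L_i=\alpha(\theta_i-s)^2+(c_n-\alpha)(\theta_i-\bar\theta_{-i})^2$.

### Omitted Proofs from Section 2

**Proof of Lemma 1.** Given $s$, the action $\theta_i$ is independent of $Y_i$. So $\zeta_i\le I(s;\theta_i\mid\theta_1,\dots,\theta_{i-1},z)$, and the chain rule gives the first inequality.

The likelihood of $\theta_i=b$ at state $s$ is $\mathbb E[\varphi(x_i-s)/\pi(x_i)\mid\theta_i=b]$, with $s$ held fixed. This is smooth and positive in $s$. Its logarithmic derivative is $S_i=\mathbb E[x_i-s\mid\theta_i,s]$. We have $\mathbb E[S_i\mid s]=0$, and the bound on mean shifts gives
$$\mathbb E[S_i^2\mid s]\le2\iota_i(s).\tag{8}$$
The $S_i$ are independent given $s$. Conditionally on $z$, the expected Fisher information of the posterior of $s$ given $(\boldsymbol\theta,z)$ is therefore at most $\tau_1^{-2}+2\sum_i\mathbb E[\iota_i(s)\mid z]$. Stam's and Jensen's inequalities give the remaining claims. ∎

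**Proof of Lemma 2.** Put $R=2\sqrt U\ge\sqrt2$ and $\mathbf i=\sqrt{-1}$. Let
$$f=\frac1n\sum_je^{\mathbf i\theta_j/R},\qquad F_j(s)=\mathbb E[e^{\mathbf i\theta_j/R}\mid s],\qquad F=\frac1n\sum_jF_j .$$
Then $F_j'=\operatorname{Cov}(e^{\mathbf i\theta_j/R},x_j\mid s)$, so (8) gives $\mathbb E|F'|^2\le2\bar\iota$. Also $|\mathbb E[Fe^{-\mathbf is/R}]-1|\le\sqrt U/R=1/2$. Gaussian integration by parts yields
$$\big|\mathbb E[F'e^{-\mathbf is/R}]\big|=\Big|\mathbb E\Big[Fe^{-\mathbf is/R}\Big(\frac{\mathbf i}R+\frac s{\sigma^2}\Big)\Big]\Big|\ge\frac1{2R}-\frac1\sigma\ge\frac1{4R}.$$
This proves the first claim. Replacing $s$ by $z$ in the exponent on the left multiplies that expectation by $e^{-\tau^2/(2R^2)}$. Hence $\mathbb E\big|\mathbb E[F'\mid z]\big|\ge c/R$.

The law of total covariance and another integration by parts give
$$\frac1n\sum_j\operatorname{Cov}(f,x_j\mid z)=(\tau_1^2+1/n)\,\mathbb E[F'\mid z].$$
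On the left we may replace $x_j$ by $\hat x_j=\mathbb E[x_j\mid\boldsymbol\theta,z]$. The bound on mean shifts gives $\mathbb E\operatorname{Var}(\hat x_j\mid z)\le2(1+\tau^2)I_j$. Conditional independence and the Poincaré inequality give $\mathbb E\operatorname{Var}(f\mid z)\le1/n+2\tau^2\bar\iota$. The second claim follows by Cauchy–Schwarz. ∎

### Omitted Proofs from Section 3

**Proof of Proposition 1.** Write $\mathbf x=(x_1,\dots,x_n)$. The chain rule gives $I(\mathbf x;\boldsymbol\theta\mid z)=I(\mathbf x_{-i};\boldsymbol\theta_{-i}\mid z)+J_i$. Also $(1-1/n)\sum_j(\theta_j-\bar\theta)^2-(\theta_i-\bar\theta)^2$ does not depend on $\theta_i$. Thus $\Psi$ equals $\mathbb EL_i+\lambda J_i$ plus a term that agent $i$ cannot affect.

For attainment we use distributional strategies [14]. Constant actions give finite $\Psi$, so a minimizing sequence has bounded second moments. Along a subsequence the laws of $(x_i,\theta_i)$ converge weakly, and the limits define a profile. Since $x\mapsto\varphi(x-s)/\pi(x)$ is bounded and continuous, the conditional laws given each $s$ also converge. So do the laws of $(s,\mathbf x,\boldsymbol\theta)$ given each $z$. Lower semicontinuity of mutual information and Fatou's lemma show that the limit minimizes $\Psi$. ∎

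**Proof of Proposition 2.** Put $\gamma=\lambda/n^2$ and
$$G(t)=t^2+\log(1+\tau^2t^2),\qquad f(N)=\frac1N+\frac\gamma2G(\sqrt N).$$
The function $N^2f'(N)$ is increasing and vanishes at $N_0=3/\tau^2$, so $N_0$ minimizes $f$.

Consider a profile $\theta_i=k_ix_i+\eta_i$ with $\Psi=O(n^2)$. Let $\nu_i=\operatorname{Var}\eta_i$, $y_i=k_i^2/(k_i^2+\nu_i)$ and $N=\sum_iy_i$. The quadratic part of $\Psi$ is at least $\alpha\sigma^2\sum_i(k_i-1)^2+c_n\sum_i\nu_i$. So $k_i\to1$ uniformly, and $\sum_i\nu_i\ge(1-o(1))(n^2/N-n)$ by Cauchy–Schwarz.

Linear estimation and the Gaussian maximum entropy bound give $\iota_i\ge y_i/2$ and $I(s;\boldsymbol\theta\mid z)\ge\frac12\log(1+\tau_1^2N)$. Since $I(\mathbf x;\boldsymbol\theta\mid z)=I(s;\boldsymbol\theta\mid z)+\sum_i\iota_i$, we obtain $\Psi/n^2\ge f(N_0)-o(1)$.

On the other hand, $G''(\sqrt{N_0})=2-\tau^2/4<0$. Fix a small $\delta>0$ such that the average of the two values $G((1\pm\delta)\sqrt{N_0})$ is below $G(\sqrt{N_0})$. Let $S$ be continuous, with $S(0)=0$ and slopes alternating between $1+\delta$ and $1-\delta$ on intervals of length $n^{1/4}$. Let each agent play $S(x_i)$ plus $N(0,n/N_0)$ noise.

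The quadratic part of $\Psi$ is then at most $n^2/N_0+o(n^2)$. The Gaussian channel bound and the Poincaré inequality give $2n\,\iota_i(s)\le N_0\mathbb E[S'(x_i)^2\mid s]$. By Lemma 1,
$$I(\mathbf x;\boldsymbol\theta\mid z)\le\tfrac12\,\mathbb E\,G\Big(\sqrt{N_0\,\mathbb E[S'(x_1)^2\mid z]}\Big).$$
Given $z$, the signal has bounded variance, and its mean is spread over a scale $\sigma\gg n^{1/4}$. So the bounded variable $\mathbb E[S'(x_1)^2\mid z]$ converges in law to $(1\pm\delta)^2$ with equal probabilities. Hence $\limsup\Psi/n^2<f(N_0)$, and no minimizer of $\Psi$ has the stated form. ∎

**Proof of Lemma 3.** Let $r^2=1+\sqrt\lambda$ and let $\eta\sim N(0,r^2)$ be fresh noise. Put $d_i=x_i+\eta-\theta_i$, and consider the deviation $\theta_i+td_i$. It raises $J_i$ by at most
$$I(x_i;x_i+\eta\mid\theta_i,Y_i)\le\frac{1+\tau^2}{2r^2}.$$
It raises $L_i$ by at most $2tg_id_i+t^2d_i^2$, where $g_i=\alpha(\theta_i-s)+(1-\alpha)(1-1/n)(\theta_i-\bar\theta)$.

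Averaged over $i$, we have $\mathbb E[g_i(\theta_i-s)]\ge\alpha U$, $\mathbb Eg_i^2\le U$ and $\mathbb Ed_i^2\le2U+2+r^2$. No agent gains from her deviation, so
$$0\le-2t\alpha U+2t\sqrt U+t^2(2U+2+r^2)+C\lambda/r^2 .$$
Taking $t=\alpha/2$ gives $U\le Cr^2$.

Now let agent $i$ deviate to $x_i+\eta$. Since $\mathbb E(\bar\theta_{-i}-s)^2\le2U$, her loss is at most $Cr^2$. Her information cost is at most $C\lambda/r^2\le Cr^2$. Without privacy concerns, the same argument applies with the information terms omitted. ∎

**Proof of Lemma 4.** If $\nu$ has density $\nu_b$ with respect to $P$, then
$$\Gamma_\nu(x)=\int\nu_b\big(\log\nu_b-\mathbb E[\log q_b(Y)\mid x]+\Lambda(b,x)/\lambda\big)\,P(db).$$
Otherwise $\Gamma_\nu(x)=\infty$. By the Gibbs variational principle, wherever $V(x)<\infty$ the unique minimizer has the log-density stated in the lemma.

Playing this minimizer at each $x$ costs at most $\lambda\mathbb EV$, because $I(x;\theta'\mid Y)\le\mathbb E\,\mathrm{KL}(\nu_x\|Q_Y)$ for any strategy $\theta'\sim\nu_x$. The equilibrium strategy $P_x$ costs exactly $\lambda\mathbb E\,\Gamma_{P_x}(x)\ge\lambda\mathbb EV$. Equality must hold, so $P_x$ is the minimizer for almost every $x$. ∎

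**Proof of Lemma 5.** For a law $\mu$ of the signal and $W\in\{s,Y,z\}$, let $\mu^W$ be the law obtained by drawing $x\sim\mu$ and then drawing $W$ from its true conditional law. Define
$$\Delta_W(\mu,\mu')=\mathrm{KL}(\mu\|\mu')-\mathrm{KL}(\mu^W\|\mu'^W).$$
Since $x\to s\to Y\to z$ is a Markov chain, $\Delta_s\le\Delta_Y\le\Delta_z$.

Let $\mu$ be the law of $x$ given $\xi$, and let $\mu_b=u_b\pi$. Lemma 4 and $V\ge0$ give
$$\Delta_s(\mu,\mu_b)\le\Delta_Y(\mu,\mu_b)=\Delta_Y(\mu,\pi)+\int\Big(\frac{\Lambda(b,\cdot)}\lambda-V\Big)d\mu\le\Delta_z(\mu,\pi)+\int\frac{\Lambda(b,\cdot)}\lambda\,d\mu .$$
All terms are finite. Indeed, $d\mu/d\pi$ is bounded, and $\mathbb E[u_b(x)\mid s]\ge c_be^{-s^2}$ for some $c_b>0$. So $\log q_b(Y)$ is integrable, and by Lemma 4 so is $\log u_b$.

Put $b=\theta$ and take expectations. We have $\mathbb E\Delta_z(\mu,\pi)=I(x;\xi\mid z)\le C/r^2$. Also $\Lambda(\theta,x^*)\le2(\theta-x^*)^2+2\Lambda(x^*,x^*)$, which has mean $O(\ell^2)$. Thus $\Delta:=\Delta_s(\mu,\mu_\theta)$ has mean $O(\ell^{-2})$.

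Fix $\xi$ and $b$, and work under $x\sim\mu$. Let $G=\log(d\mu_b/d\mu)$, let $m$ be a median of $G$, and let $X=G-\log\mathbb E_\mu[e^G\mid s]$. Then
$$\Delta=\mathbb E_\mu[e^X-1-X]\ge\tfrac13\,\mathbb E_\mu\min\{X^2,|X|\}.$$
For $H\ge1$, let $G_H$ be $G-m$ truncated to $[-H,H]$. Then
$$\mathbb E_\mu\operatorname{Var}_\mu(G_H\mid s)\le\mathbb E_\mu\min\{X^2,4H^2\}\le6H\Delta .$$
The pair $(x,s)$ is Gaussian with squared correlation at most $1-1/(2r^2)$. By the Hermite expansion, $\operatorname{Var}_\mu G_H\le12Hr^2\Delta$. Since $G_H$ has median zero, $\mathbb E_\mu G_H^2\le2\operatorname{Var}_\mu G_H$, and so
$$\mu\{|G-m|\ge H\}\le24r^2\Delta/H.$$
Averaging shows that $G(x^*)-m=O_P(1)$.

The law of $(\xi,\theta,x)$ has relative entropy $I(x;\theta\mid\xi)$ with respect to that of $(\xi,\theta,x^*)$. The pair $(x,\xi)$ has the same law as $(x,(s+r'\varepsilon_0)/\kappa)$, where $r'^2=\kappa^2r^2-\kappa$. So the chain rule and Lemma 1, with one agent and $\tau=r'$, give $I(x;\theta\mid\xi)\le(1+r^2)\iota=O(1)$. Bounded relative entropy preserves tightness, so $G(x)-m=O_P(1)$ too. Finally,
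$$\log\frac{u_\theta(x^*)}{u_\theta(x)}=G(x^*)-G(x)-\frac{(x^*-\xi)^2-(x-\xi)^2}{2r^2}=O_P(1).\qquad∎$$

**Proof of Lemma 7.** Constants in this proof may depend on the bound on $\lambda$.

*Errors are sub-Gaussian.* The minimizer of $\Lambda(\cdot,x_i)$ is $m_i=\kappa x_i+\chi\,\mathbb E[\bar\theta_{-i}-s\mid x_i]$, where $\chi=1-\alpha/c_n\le1-\alpha$. Let $p$ be the probability of $\{m_i-\theta_i>t\}$. Adding $t$ to the action on this event lowers the loss by at least $\alpha t^2p$. It raises $J_i$ by at most the entropy of the event, which is at most $p\log(e/p)$. Hence $p\le e^{1-\alpha t^2/\lambda}$, and the other tail is bounded in the same way.

Now write
$$\theta_i-s=(\theta_i-m_i)+(\kappa x_i-s)+\chi\,\mathbb E[\bar\theta_{-i}-s\mid x_i].$$
The first two terms have $L^k$ norms $O(\sqrt k)$. The last is a linear map of $(\theta_j-s)_j$, of norm at most $1-\alpha$ for $\max_j\|\cdot\|_{L^k}$. Its Neumann series converges to the solution in $L^2$ and gives $\|\theta_i-s\|_{L^k}=O(\sqrt k)$. So for some $c_1\in(0,1/2]$ and all $D$, the function
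$$T_D(s)=\frac1n\sum_i\Pr(|\theta_i-s|\ge D/8\mid s)$$
has mean at most $2e^{-2c_1D^2}$.

*Most long intervals contain a steep part.* Let $F_t(s)=\frac1n\sum_i\Pr(\theta_i\ge t\mid s)$. This is a Gaussian convolution of a nonnegative function, so $(\log F_t)''\ge-1$ unless $F_t\equiv0$.

Call an interval of length $D$ and midpoint $t$ *regular* if each of $[t-D/4,t-D/8]$ and $[t+D/8,t+D/4]$ contains a point with $T_D\le e^{-c_1D^2}$. For large $D$, the function $F_t$ rises from at most $e^{-c_1D^2}$ to at least $1/2$ between these two points. Apply the mean value theorem after its last visit to the level $e^{-c_1D^2}$. This gives $s_0\in[t-D/4,t+D/4]$ with $F_t(s_0)\ge e^{-c_1D^2}$ and $(\log F_t)'(s_0)\ge c_1D$. On $[s_0,s_0+c_1D/2]$ we then have $(\log F_t)'\ge c_1D/2\ge1$, and hence
$$F_t'\ge e^{-c_1D^2}.\tag{9}$$
Fix an integer $W\ge8/c_1$ and divide the regular interval into $W$ equal parts. Then (9) holds on three consecutive parts. Mark the middle one.

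*Marked parts cover most states.* Fix a large $k$, and carry out this marking on the nested grids of mesh $D=W^j$ for $k<j\le2k$. As $\sigma\to\infty$, the prior is within $o(1)$ in total variation of a law that is uniform on each coarsest interval. At each scale, irregular intervals have mass at most $16e^{-c_1D^2}+o(1)$ by Markov's inequality. So $s$ lies in no marked part with probability at most
$$(1-1/W)^k+16\sum_{j>k}e^{-c_1W^{2j}}+o(1).$$

Let $s'$ be a conditionally independent copy of $s$ given $(\boldsymbol\theta,z)$. If $s$ lies in a marked part and $|s-s'|\le W^k$, then (9) gives
$$|s-s'|\le e^{c_1W^{4k}}\sup_t|F_t(s)-F_t(s')|.$$
The actions are independent given $s$. By the usual symmetrization bound, their empirical tail function is within $O_P(n^{-1/2})$ of $F_t(s)$, uniformly in $t$. The same holds for $F_t(s')$, so the supremum tends to zero in probability.

Since $s-s'=O_P(1)$ and $k$ is arbitrary, $s-s'\to0$ in probability. Bounded fourth moments give $\mathrm{MSE}\to0$. ∎

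### Omitted Proofs from Section 4

**Proof of Lemma 8.** Since $|\theta_i-s|\le D/2+|\varepsilon_i|$, we have $\mathcal L\le(D/2+1)^2\le3D^2$.

Choose $H=C\sqrt{\log n}$ so that the event $E_1=\{\max(\tau|\varepsilon_0|,|\varepsilon_1|,\dots,|\varepsilon_n|)\ge H\}$ has probability at most $n^{-4}$. Let $E_2$ be the event that $s$ is within $H$ of a rounding boundary. Since $D\le\sigma$, summing over the boundaries gives
$$\mathbb E[(1+s^2/\sigma^2)\mathbf 1_{E_2}]\le CH/D.$$
Let $G$ be the event that every action equals the rounding of $z$. It is determined by $(\boldsymbol\theta,z)$, and $G^c\subset E_1\cup E_2$.

Write $I_i=\mathbb E\Delta$, where $\Delta$ is the relative entropy of the law of $x_i$ given $(\boldsymbol\theta,z)$ with respect to its law given $z$. On $G$, the observer learns only that $G$ occurred. So $\Delta\le\log(1/\Pr(G\mid z))$ there, and $\mathbb E[\Delta\mathbf 1_G]\le\Pr(G^c)$.

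On $G^c$ we also reveal $s$. By convexity, $\Delta\le\mathbb E[X\mid\boldsymbol\theta,z]$, where
$$X=\log\frac{\varphi(x_i-s)}{\Pr(\theta_i\mid s)\,p(x_i\mid z)}\le X^+:=C+(x_i-\mathbb E[x_i\mid z])^2+\log\frac1{\Pr(\theta_i\mid s)},$$
and $p(x_i\mid z)$ is the Gaussian conditional density. Gaussian tails and $D\ge1$ give $\mathbb E[(X^+)^2\mid s]\le C(1+s^2/\sigma^2)^2$. Using Cauchy–Schwarz on $E_1$ and conditioning on $s$ on $E_2$, we obtain
$$\mathbb E[\Delta\mathbf 1_{G^c}]\le\mathbb E[X^+(\mathbf 1_{E_1}+\mathbf 1_{E_2})]\le C(n^{-2}+H/D).$$
The same bound holds for $\Pr(G^c)$, which proves the lemma. ∎
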